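# Sketching factorized kernels to provably learn below the cost of Nyström methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström approximations and random features make kernel least squares scalable without loss of accuracy. In high dimension, the fastest such methods spend about $nd$ operations on $n$ samples, where $d$ is the effective dimension. For the distribution-free rate $n^{-1/2}$ this amounts to $n^{3/2}$. We show that this cost is not necessary. For the Gaussian, Matérn and rational quadratic kernels on $\mathbb R^D$, and any input distribution, the rate $n^{-1/2}$ is attained in $Dn^{1.315}$ operations, up to logarithms. More generally, the optimal rate for effective dimension $d$ is attained in $nd^{0.63}$ operations, up to factors polynomial in $D$ and $\log n$. The main tool is a spectral approximation of the kernel matrix that uses only about $\sqrt d$ features per point, combined bilinearly. It can be applied to a vector by fast matrix multiplication.

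## 1 Introduction

Kernel ridge regression (KRR) is among the best understood nonparametric estimators. When the target belongs to the hypothesis space, its excess risk is of order
$$\lambda+\frac{d_{\rm eff}(\lambda)}{n},$$
where $\lambda$ is the regularization parameter and $d_{\rm eff}$ the effective dimension. The resulting rates are minimax optimal [10]. Computing the estimator involves an $n\times n$ matrix, and much effort has gone into obtaining the same rates with less work.

In high dimension these efforts have stopped at about $n\,d_{\rm eff}$ operations. An accurate model needs $d_{\rm eff}$ features, all $n$ labels must be used, and known methods evaluate every feature at every point. In this paper we ask whether this product is unavoidable for the kernels commonly used in practice.

**Related works.** The Nyström method [31] and random features [24] preserve the accuracy of KRR [5, 2, 26, 4, 28]. With preconditioning, FALKON [27] reaches the rate $n^{-1/2}$ in time $n^{3/2}$. Leverage score sampling [22, 25] gives time $n\,d_{\rm eff}$ in general, up to logarithms and the cost of a kernel evaluation. To our knowledge these are the best exponents known without restrictions on the geometry of the data. Sketches designed for polynomial and Gaussian kernels [1, 32] also form a feature matrix of size at least $n\times d_{\rm eff}$.

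Several lower bounds point in the same direction. The limits of methods that access a kernel only through its values are studied in [12]. In that model, $\Omega(n\,d_{\rm eff})$ evaluations are needed to approximate the KRR coefficients [15]. For the Gaussian kernel, solving KRR to high precision takes nearly quadratic time under the strong exponential time hypothesis [6].

Faster methods exist in special situations. Series expansions [17, 3] require a small dimension or diameter. Partitioning methods [21, 11] require a partition compatible with the kernel. Product kernel interpolation [16] is closest in form to our sketch, but relies on the partial products of the kernel having small numerical rank.

**Contributions.** We break the $n\,d_{\rm eff}$ barrier for every input distribution.

- For Gaussian, Matérn and rational quadratic kernels, we attain the rate $n^{-1/2}$ in $Dn^{1.315}\log^{O(1)}n$ operations (Theorem 4.4).
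- For a larger class of factorized kernels, we attain the capacity-dependent rates in $n\,d_{\rm eff}^{0.63}$ operations, up to factors polynomial in the dimension and $\log n$ (Theorem 4.5). In dimension $n^{o(1)}$ this improves the exponent for every polynomial decay of the spectrum.

In both cases the output is an ordinary kernel expansion on $O(d_{\rm eff}\log^2n)$ training points.

**Structure of the paper.** Section 2 fixes the setting, Section 3 describes the sketches and the estimator, and Section 4 states the learning bounds. All proofs are in the appendix.

## 2 Background

**Notation.** The entrywise product of matrices is $A\circ B$, and $\preceq$ is the semidefinite order. For $G\succeq0$ we set $d_\mu(G)=\operatorname{tr}G(G+\mu I)^{-1}$. If $A$ and $U$ have rows $a_p$ and $u_p$, then $A\bullet U$ has rows $a_p\otimes u_p$. Its Gram matrix is $AA^\top\circ UU^\top$.

**Setting.** We observe i.i.d. pairs $(x_p,y_p)_{p\le n}$ with input distribution $\rho$. The kernel $k$ has a separable reproducing kernel Hilbert space $\mathcal H$ and kernel matrix $K$. With $C=\mathbf E\,[k(x,\cdot)\otimes k(x,\cdot)]$, the effective dimension is $d_{\rm eff}(\lambda)=\operatorname{tr}C(C+\lambda I)^{-1}$.

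**Cost model.** We count exact arithmetic operations and comparisons. Evaluating an elementary function or the radial profile of the kernel, drawing a uniform or Gaussian variable, and rounding an input coordinate to a grid each have unit cost.

Fix $\gamma\in[\frac12,1]$ such that matrix products with dimensions $(N^2,N,N)$, in any order, cost $O(N^{2+2\gamma})$, and products with dimensions $(N,N,N)$ cost $O(N^{2+\gamma})$. These two exponents are below $3.26$ [18] and $2.38$ [13], so we may take
$$\gamma=0.63 .$$
Strassen's algorithm alone gives $\gamma=0.904$. If the exponent of matrix multiplication is $2$, any $\gamma>\frac12$ is admissible.

**Factorized kernels.** We call $k$ *factorized*, with parameters $m,D,b\le n$, if for all $x,x'$
$$\Big|k(x,x')-\sum_{l=1}^m w_l\prod_{i=1}^D\langle a_{l,i}(x),a_{l,i}(x')\rangle\Big|\le n^{-3}.\tag{1}$$
Here $w_l\ge0$, $\sum_lw_l=1$, and each $a_{l,i}(x)\in\ell^2(\mathbb Z)$ is a unit vector with at most $b$ nonzero entries. The notation $\widetilde O$ hides a polynomial of fixed degree in $m,D,b,\log n$. We require that $k$ and the maps $a_{l,i}$ can be evaluated in time $\widetilde O(1)$.

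The polynomial kernel $\langle x,x'\rangle^D$ on the unit sphere of $\mathbb R^b$ is an immediate example. Appendix F shows that the Gaussian kernel on $\mathbb R^D$ is factorized with $m=1$ and $b=O(\log n)$. The Matérn kernels, including the Laplace kernel, and the rational quadratic kernels are factorized with $m=O(\log^2n)$ and $b=O(\log n)$. No bound on the inputs is needed.

## 3 Factorized sketches for kernel least squares

Consider a single product $K_1\circ\dots\circ K_D$, where $K_i=A_iA_i^\top$ and $A_i$ has sparse rows. We write $K_{[i,j]}=K_i\circ\dots\circ K_j$, the empty product being $\mathbf1\mathbf1^\top$.

**Bilinear features.** For matrices $U,W$ with rows $u_p,w_p$,
$$\big[(UU^\top\circ WW^\top)y\big]_p=u_p^\top\big(U^\top\operatorname{diag}(y)W\big)w_p .\tag{2}$$
If $U$ and $W$ have $\sqrt d$ columns, the matrix on the left can have rank $d$. Yet its action on one vector reduces to two matrix–matrix products, which cost $nd^\gamma$ rather than $nd$. This is the baby-step giant-step principle of polynomial arithmetic [9]. The difficulty is to bring a kernel matrix into such a form, since both halves of the product may have effective dimension close to $d$.

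**Nested projections.** We go through the factors one at a time and keep only a few directions at each step. Set $U_0=\mathbf1$ and
$$V_j=A_j\bullet U_{j-1},\qquad U_j=V_jQ_j,\qquad F_j=U_jU_j^\top,$$
where $Q_j$ has orthonormal columns and $Q_D$ is empty. The part discarded at step $j$ is
$$L_j=V_j(I-Q_jQ_j^\top)V_j^\top=F_{j-1}\circ K_j-F_j\succeq0 .$$
The sum of these parts telescopes:
$$K_{[1,D]}=\sum_{j=1}^DL_j\circ K_{[j+1,D]}.\tag{3}$$
We replace each remaining product $K_{[i,D]}$ by a random matrix $B_i=W_iW_i^\top$ of low rank, with $W_{D+1}=\mathbf1$, and obtain
$$\widetilde K=\sum_{j=1}^DL_j\circ B_{j+1}.\tag{4}$$
The key point is that keeping about $\sqrt d$ suitable directions in $Q_j$ reduces the rank required of $B_{j+1}$ from $d$ to about $\sqrt d$. The nested projections resemble a tensor-train decomposition [23], and removing dominant directions before randomizing is the idea of Hutch++ [20].

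**Uniform sketch.** For the Gaussian kernel one can build $Q_j$ from uniformly sampled landmarks and $W_i$ from random Fourier features. Throughout we write
$$\tau=(1+d/\mu)\,n\,d^{\gamma}.$$

**Proposition 3.1 (Uniform sketch).** *Let $G$ be the Gaussian kernel matrix of any $n$ points in $\mathbb R^D$, with $D\le n$. Let $1\le\mu\le n$ and $d=n/\mu$. With high probability one can construct a representation of a matrix $\widetilde K\succeq0$ with $\widetilde K_{pp}\le1$ and*
$$\pm(\widetilde K-G)\preceq\tfrac14(G+\mu I).$$
*Up to logarithmic factors, the construction and each product with a vector cost $D\tau$, and each entry costs $D\sqrt d$.*

**Adaptive sketch.** The quantity $n/\mu$ can be far larger than the effective dimension. To replace it, we choose $Q_j$ according to ridge leverage and generate $W_i$ by recursive Gaussian sketching, in the spirit of [1].

**Proposition 3.2 (Adaptive sketch).** *Let $K^0=K^0_1\circ\dots\circ K^0_D$ with $K^0_i=A^0_iA_i^{0\top}$. Suppose that the rows of $A^0_i$ have at most $b$ nonzero entries and norm at most one, with equality for $i\ge2$. Let $1/n\le\mu\le n$ and $\max(1,d_\mu(K^0))\le d\lesssim n/\mu$. One can construct a representation of a matrix $\widetilde K\succeq0$ such that each of the following holds with high probability:*

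1. *$\pm(\widetilde K-K^0)\preceq\frac14(K^0+\mu I)$;*
2. *$\operatorname{tr}(N\widetilde K)\le2\operatorname{tr}(NK^0)$, for any matrix $N\succeq0$ fixed in advance;*
3. *the construction and each product with a vector cost $\widetilde O(\tau)$, and each entry costs $\widetilde O(\sqrt d)$.*

Both propositions are proven in Appendix D.

**The estimator.** Let $\mu=\lambda n$. The estimator has three steps, specified fully in Appendix E.

1. *Sketch.* Approximate each of the $m$ terms of the kernel and add the results to get $\widetilde K$.
2. *Denoise.* Solve Nyström ridge regression for $\widetilde K$ on all $n$ labels, with a subsampled preconditioner as in [27]. This takes $O(\log n)$ products with $\widetilde K$ and gives fitted values $\hat y\in\mathbb R^n$.
3. *Refit.* Solve Nyström ridge regression for the original kernel on about $\lambda^{-1}\log n$ random training points, with $\hat y$ as labels. Call the result $\hat f$.

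The sketch is defined only on the training set. The last step extends the fit to new inputs, and it needs few points because the noise has already been removed.

## 4 Learning bounds for the sketched estimator

**Assumptions.** The first two assumptions are standard. The third concerns only the kernel.

**Assumption 4.1 (Bounded kernel).** *$k(x,x)\le1$ for all $x$.*

**Assumption 4.2 (Well-specified model).** *$\mathbf E[y\mid x]=f_*(x)$ for some $f_*\in\mathcal H$, and $\operatorname{Var}(y\mid x)\le\sigma^2$.*

**Assumption 4.3 (Factorization).** *The kernel is factorized in the sense of (1).*

**Rates.** The excess risk of $\hat f$ is $\|\hat f-f_*\|_\rho^2$. In both theorems, $\mathcal E$ is an event of probability at least $1-1/n$ that depends only on the inputs and on the random choices of the algorithm.

**Theorem 4.4 (Distribution-free rate).** *Let $k$ be a Gaussian, Matérn or rational quadratic kernel on $\mathbb R^D$, with $D\le n$ and any bandwidth. Let Assumption 4.2 hold, and let $n$ exceed a constant depending only on the order of the kernel. For every $\rho$, the estimator with the uniform sketch and $\lambda=n^{-1/2}$ satisfies*
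$$\mathbf E\big[\mathbf 1_{\mathcal E}\|\hat f-f_*\|_\rho^2\big]\lesssim\frac{\|f_*\|_{\mathcal H}^2+\sigma^2}{\sqrt n},$$
*and is computed in $D\,n^{1+\gamma/2}\log^{O(1)}n$ operations.*

Our main result extends the gain to any effective dimension.

**Theorem 4.5 (General rate).** *Let Assumptions 4.1–4.3 hold. Suppose that $\max(1,d_{\rm eff}(\lambda))\le d\le1/\lambda$ and $\lambda n\ge c\log n$, where $c$ is an absolute constant. Given $\lambda$ and $d$, the estimator with the adaptive sketch returns a kernel expansion on $O(d\log^2n)$ points such that*
$$\mathbf E\big[\mathbf 1_{\mathcal E}\|\hat f-f_*\|_\rho^2\big]\lesssim\lambda\|f_*\|_{\mathcal H}^2+\frac{\sigma^2d}{n}.$$
*It is computed in $\widetilde O\big((1+\frac d{\lambda n})\,n\,d^{\gamma}\big)$ operations.*

The proofs are in Appendix E. The constants in both risk bounds are absolute, so no logarithm or power of $D$ is lost statistically. If a bound on $\|f_*\|_{\mathcal H}$ is known, clipping $\hat f$ at that level removes the indicator, with the bound in place of $\|f_*\|_{\mathcal H}$.

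Suppose that $d_{\rm eff}(\lambda)\lesssim\lambda^{-\beta}$ with $\beta\in(0,1]$, and take $\lambda=n^{-1/(1+\beta)}$. Then $d\lesssim\lambda n$. In dimension $n^{o(1)}$, and up to factors $n^{o(1)}$, the costs compare as follows.

| Setting | Excess risk | Nyström [27, 25] | This paper |
|---|---|---|---|
| Any distribution | $n^{-1/2}$ | $n^{1.5}$ | $n^{1.315}$ |
| $d_{\rm eff}(\lambda)\lesssim\lambda^{-\beta}$ | $n^{-1/(1+\beta)}$ | $n^{1+\beta/(1+\beta)}$ | $n^{1+0.63\beta/(1+\beta)}$ |

Fast matrix multiplication does not improve the Nyström column, which is the number of kernel entries those methods read. Our bounds are compatible with [15] because we use the coordinates of the inputs. They are compatible with [6] because we compute only to statistical precision.

## 5 Conclusions

For the standard radial and polynomial kernels, optimal learning rates can be reached with work per sample that is polynomially smaller than the effective dimension. The result concerns arithmetic complexity. We have not studied numerical stability or practical performance, and the polynomial in $D$ in Theorem 4.5 has a large degree. It remains open whether the exponent can go below $1/2$, and whether the gain extends to the faster rates available under stronger source conditions.

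## Appendix A. Setting and notations

Let $n\ge2$ and $\ell=c_0\log n$. *With high probability* (w.h.p.) means with failure probability at most $(n\ell)^{O(1)}e^{-\ell}$. We use polynomially many such events, so a large absolute constant $c_0$ makes their total failure probability at most $1/n$. The algorithm stops and returns zero if it exceeds its stated budget. The concentration inequalities we use are collected in Appendix G.

We always have $1/n\le\mu\le n$ and $1\le d\lesssim n/\mu$. Since $\tau=(n/d+n/\mu)d^{1+\gamma}$ and $\gamma\ge\frac12$, each of $n$, $(n/\mu)d^{3/2}$, $d^{5/2}$ and $d^{2+\gamma}$ is $O(\tau)$. We write $\operatorname{Diag}(G)=G\circ I$ and use four standard facts.

**(F1)** If $B\succeq0$ and $G\preceq G'$, then $G\circ B\preceq G'\circ B$. This is the Schur product theorem.

**(F2)** The quantity $d_\mu(G)$ is nondecreasing in $G$ and nonincreasing in $\mu$. For $m\ge1$, $d_{\mu/m}(G)\le m\,d_\mu(G)$.

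**(F3)** If $G,B\succeq0$ and $B$ has unit diagonal, then $d_\mu(G)\le d_\mu(G\circ B)$; see [7]. Indeed, let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $G$ and $G\circ B$. The matrix with entries $v_j^\top(u_iu_i^\top\circ B)v_j$ is doubly stochastic and maps the eigenvalues of $G$ to those of $G\circ B$. The claim follows from the concavity of $s\mapsto s/(s+\mu)$.

**(F4)** From the Gram matrix $G$ of $M$ vectors, one can compute the coefficient matrix $T$ of an orthonormal basis of their span in $O(M^{2+\gamma})$ operations. One treats the first half recursively, projects it out of the second half, and recurses again. Then $G=(GT)(GT)^\top$, and $G^{-1}=TT^\top$ when $G$ is invertible.

## Appendix B. Deterministic sketching results

Both sketches start by deleting rarely used features.

**Lemma B.1 (Pruning).** *Let the rows of $A_i^0$ have norm at most one and at most $b$ nonzero entries. Obtain $A_i$ by deleting every column with at most $\mu/8$ nonzero entries, and let $K^0_i,K_i$ be the Gram matrices. Then $A_i$ has at most $8nb/\mu$ columns, and*
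$$0\preceq K_i^0-K_i\preceq\tfrac\mu8\operatorname{Diag}(K_i^0-K_i),\qquad 0\preceq K^0_{[1,D]}-K_{[1,D]}\preceq\tfrac\mu8I .$$

*Proof.* There are at most $nb$ nonzero entries, which bounds the number of columns. By Cauchy–Schwarz, a deleted column $a$ satisfies $aa^\top\preceq\frac\mu8\operatorname{Diag}(aa^\top)$. Summing gives the first inequality. Next,
$$K^0_{[1,D]}-K_{[1,D]}=\sum_iK_{[1,i-1]}\circ(K_i^0-K_i)\circ K^0_{[i+1,D]}.$$
By (F1), each term lies between zero and $\mu/8$ times its own diagonal. The same then holds for the sum, whose diagonal entries are at most one. ∎

**Lemma B.2 (Fast products).** *Let $A$ be pruned as above, and let $U,W,S$ have at most $h\sqrt d$ columns, with $h\ge1$.*

1. *The products $(A\bullet U)S$ and $(A\bullet U)^\top W$ cost $O(bh^2\tau)$.*
2. *Orthonormalizing $h\sqrt d$ vectors in the row space of $A\bullet U$ costs $O(bh^3\tau)$.*
3. *If all $U_j,W_j$ in (4) have at most $h\sqrt d$ columns, a product $\widetilde Ky$ costs $O(Dbh^3\tau)$ and an entry of $\widetilde K$ costs $O(D(b+h\sqrt d))$.*

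*Proof.* A column $a$ of $A$ contributes the block $\operatorname{diag}(a)U$ to $A\bullet U$, and this block vanishes outside the support of $a$. Cut each support into groups of at most $\lceil d\rceil$ rows. There are at most $nb/d+8nb/\mu$ groups. In either product, a group requires $O(h^2)$ multiplications with dimensions $(N^2,N,N)$ in some order, where $N=\lceil\sqrt d\rceil$. Each costs $O(d^{1+\gamma})$, which proves item 1.

The rows of $A\bullet U$ have length at most $(8nb/\mu)h\sqrt d$, so Gram–Schmidt gives item 2.

For item 3, follow (2). Compute $V_j^\top\operatorname{diag}(y)W_{j+1}$, multiply by $I-Q_jQ_j^\top$ and then by $V_j$, and take inner products with the rows of $W_{j+1}$. The projection costs as much as in item 2. Entries are obtained from $L_j=F_{j-1}\circ K_j-F_j$. ∎

## Appendix C. Selection of the landmarks

We use adaptive residual sampling [14] along a decreasing sequence of regularization levels, as in [25].

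**Lemma C.1.** *Let $G$ be the Gram matrix of $\phi_1,\dots,\phi_n$, with $G_{pp}\le2$ and $d_\mu(G)\le d$. For a set of indices $J$, let $P$ be the projection onto $\operatorname{span}\{\phi_p:p\in J\}$, and put*
$$\psi_p=(I-P)\phi_p,\qquad R=\sum_p\psi_p\psi_p^\top .$$
*With high probability one finds $J$ such that $|J|=O(d\ell^2)$, $\|R\|\le\mu$ and $\operatorname{tr}R\le2\mu d$. The procedure reads $\ell^{O(1)}nd/\mu$ entries of $G$ and uses $\ell^{O(1)}\tau$ further operations.*

*Proof.* The operator $R$ is a compression of $\sum_p\phi_p\phi_p^\top$, so its ordered eigenvalues are bounded by the eigenvalues $s_i$ of $G$. Hence, for $\nu\ge\mu$,
$$\|R\|\le\nu\quad\Longrightarrow\quad\operatorname{tr}R\le\sum_i\min(s_i,\nu)\le2\nu\,d_\nu(G)\le2\nu d.\tag{5}$$
For $J=\varnothing$ we have $\|R\|\le2n$. It therefore suffices to pass from $\|R\|\le2\nu$ to $\|R\|\le\nu$ for $O(\ell)$ dyadic values of $\nu$, ending at $\mu$.

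Put $\theta=12\ell/\nu$ and add each index independently with probability $\min(1,\theta\|\psi_p\|^2)$. By (5), the expected number added is at most $48\ell d$, so w.h.p. it is $O(\ell d)$. Let $S=\{p:0<\theta\|\psi_p\|^2<1\}$, and let $X$ be the sum of $\psi_p\psi_p^\top/\|\psi_p\|^2$ over the added indices in $S$. Lemma G.1(i) with $\epsilon=\frac12$ gives
$$\theta\sum_{p\in S}\psi_p\psi_p^\top\preceq2X+12\ell I .$$
Projecting away from the enlarged span annihilates $X$ and every $\psi_p$ with $p\notin S$. The new residual operator thus has norm at most $12\ell/\theta=\nu$.

To implement a round, first make each index a candidate with probability $\min(1,2\theta)$. There are $O(\ell n/\mu)$ candidates w.h.p. For these, compute $\|\psi_p\|^2=G_{pp}-\|T^\top G_{Jp}\|^2$, with $T$ obtained from $G_{JJ}$ by (F4), and accept with the required conditional probability. Multiplying in square blocks of size $\lceil d\rceil$ gives the stated cost. ∎

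## Appendix D. Analysis of the sketches

In this appendix $A_i$ and $K_i$ denote the pruned factors, and $V_j,F_j,L_j$ are built from them. By (F1) and induction,
$$F_j\preceq F_{j-1}\circ K_j\preceq K_{[1,j]}.\tag{6}$$

### D.1 Proof of Proposition 3.1

Rescale the inputs so that $G=G_1\circ\dots\circ G_D$, where $G_i$ is the matrix of $e^{-(s-s')^2/2}$ on coordinate $i$. A standard Gaussian frequency $\xi$ on coordinates $i,\dots,D$ gives the matrix with entries $\cos\langle\xi,x_p-x_{p'}\rangle$. This *Fourier matrix* is positive semidefinite, has unit diagonal and mean $G_{[i,D]}$, and is the Gram matrix of one cosine and one sine feature.

**Case $D>\sqrt d$.** Let $\widetilde K$ be the average of $r=\lceil48\ell d\rceil$ independent Fourier matrices on all coordinates. Each summand has norm at most $n/r$, so Lemma G.1(i) with $\epsilon=\frac14$ gives the spectral bound. Computing the phases is a product with dimensions $(n,D,r)$. It splits into $O(\ell Dn/d)$ products of cost $O(d^{1+\gamma})$. A product with a vector costs $O(nr)$ and an entry costs $O(r)$, which suffices because $d<D\sqrt d$.

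**Case $D\le\sqrt d$.** Appendix F gives factors $K_i^0$ with $b=O(\log n)$ and unit diagonal, whose entries are within $n^{-3}/32$ of those of $G_i$. Prune them.

For $j<D$, sample each row of $V_j$ with probability $\theta=\min(1,12\ell\sqrt d/n)$, and let $Q_j$ be an orthonormal basis of the span of the sampled rows. It has $O(\ell\sqrt d)$ columns w.h.p. Lemma G.1(i) gives $\theta V_j^\top V_j\preceq2X+12\ell I$, where $X$ is supported on that span. Therefore
$$\|L_j\|\le n/\sqrt d=\mu\sqrt d .$$
If $\theta=1$ this holds because $L_j=0$.

Let each $B_{j+1}$, $j<D$, be the average of $r=\lceil768\ell\sqrt d\rceil$ Fourier matrices on coordinates $j+1,\dots,D$, all independent. Given the $L_j$, the mean of (4) is $\bar G=\sum_jL_j\circ G_{[j+1,D]}$. By (F1), each random summand has norm at most $\mu\sqrt d/r$, and the term $j=D$ is fixed. Lemma G.1(i) with $\epsilon=\frac1{16}$ yields
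$$\pm(\widetilde K-\bar G)\preceq\tfrac1{16}(\bar G+\mu I).$$

It remains to compare $\bar G$ with $G$. Telescoping gives
$$G-\bar G=\sum_jF_{j-1}\circ\big[(G_j-K_j^0)+(K_j^0-K_j)\big]\circ G_{[j+1,D]}.$$
The terms with $G_j-K_j^0$ have total norm at most $Dn\cdot n^{-3}/32\le\mu/32$. By Lemma B.1, the sum of the other terms lies between zero and
$$\frac\mu8\sum_j\operatorname{Diag}(F_{j-1}-F_{j-1}\circ K_j)\preceq\frac\mu8\sum_j\operatorname{Diag}(F_{j-1}-F_j)=\frac\mu8I.$$
Thus $-\frac\mu{32}I\preceq G-\bar G\preceq\frac{5\mu}{32}I$. The spectral bound follows since $\frac1{16}+\frac1{512}+\frac5{32}<\frac14$. Also $\widetilde K_{pp}=\sum_j(L_j)_{pp}\le\sum_j(F_{j-1}-F_j)_{pp}=1$.

Since $D\le\sqrt d$, the phases for one value of $j$ cost $O(\ell\tau)$. Lemma B.2 with $h=O(\ell)$ bounds all other costs. ∎

### D.2 Choice of the projections

We turn to Proposition 3.2. Set
$$t=128\ell^2\sqrt d,\qquad\epsilon=\frac1{24D},\qquad r=\Big\lceil\frac{16Dt\ell^2}{\epsilon^2}\Big\rceil=\widetilde O(\sqrt d).$$
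For $1\le j<i\le D$, define
$$G_{ji}=V_jV_j^\top\circ K_{[i,D]},\qquad\Omega_{ji}=(G_{ji}+\mu I)^{-1}.$$
The factors strictly between $j$ and $i$ are left out here, and will be restored by (F1). By (6), $G_{ji}\preceq K^0_{[1,j]}\circ K^0_{[i,D]}$. Since $K^0_{[j+1,i-1]}$ has unit diagonal, (F2) and (F3) give
$$d_\mu(G_{ji})\le d_\mu(K^0)\le d.\tag{7}$$

**Lemma D.1.** *With high probability, one can choose $Q_1,\dots,Q_{D-1}$ with $\widetilde O(\sqrt d)$ columns each, in $\widetilde O(\tau)$ operations, so that*
$$\big\|L_j^{1/2}(\Omega_{ji}\circ K_{[i,D]})L_j^{1/2}\big\|\le t\qquad\text{for all }j<i\le D.\tag{8}$$

*Proof.* We proceed in increasing order of $j$, so $V_j$ is known. Fix $i>j$. Let $v_p$ be the rows of $V_j$, and let $\chi_p$ be vectors with Gram matrix $K_{[i,D]}$. The matrix $\Phi$ with rows $\phi_p=v_p\otimes\chi_p$ satisfies $\Phi\Phi^\top=G_{ji}$. Put $\Pi=\Phi^\top\Omega_{ji}\Phi$. For every vector $z$,
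$$z^\top V_j^\top(\Omega_{ji}\circ K_{[i,D]})V_jz=\sum_e(z\otimes e)^\top\Pi\,(z\otimes e),\tag{9}$$
where $e$ runs over an orthonormal basis of the space of the $\chi_p$.

*A computable upper bound on $\Pi$.* By (7), Lemma C.1 applies to $G_{ji}$ and gives $J,P,R$. We have $\Pi\preceq I$ and $\Pi\preceq\Phi^\top\Phi/\mu$, so
$$\Pi\preceq2P\Pi P+2(I-P)\Pi(I-P)\preceq2(P+R/\mu)=2\sum_c\eta_c\eta_c^\top .$$
The family $(\eta_c)$ consists of an orthonormal basis of the range of $P$ and the nonzero vectors $\psi_p/\sqrt\mu$. It satisfies $\|\eta_c\|\le1$ and $\sum_c\|\eta_c\|^2\le|J|+2d$. Each $\eta_c$ is a combination $\sum_p\alpha_{cp}\phi_p$ with at most $|J|+1$ terms. Let $E_c=\sum_p\alpha_{cp}v_p\chi_p^\top$ be the same tensor viewed as a matrix. Then (9) is at most $2z^\top\big(\sum_cE_cE_c^\top\big)z$.

*Sampling.* Keep each $c$ independently with probability $\|\eta_c\|^2/\sqrt d$. With high probability $O(\ell^2\sqrt d)$ indices are kept. For each of them draw a standard Gaussian vector $\xi_c$ and set $\zeta_c=E_c\xi_c/\|\eta_c\|$.

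The matrix $X=\sum_{c\text{ kept}}\zeta_c\zeta_c^\top$ is supported on the row space of $V_j$ and has mean $d^{-1/2}\sum_cE_cE_c^\top$. Since $\mathbf E\|\zeta_c\|^2=1$, Lemmas G.2(i) and G.1(ii), with $v=4$ and accuracy $\frac12$, give
$$d^{-1/2}\sum_cE_cE_c^\top\preceq2X+64\ell^2I.$$
So (9) is at most $t$ for every unit vector $z$ orthogonal to the $\zeta_c$. Let $Q_j$ be an orthonormal basis of the span of the $\zeta_c$ obtained for all $i>j$. Since $L_j=V_j(I-Q_jQ_j^\top)V_j^\top$, the norm in (8) is the supremum of (9) over unit vectors orthogonal to $Q_j$. This proves (8).

*Cost.* An entry of $G_{ji}=F_{j-1}\circ K_j\circ K_{[i,D]}$ costs $\widetilde O(\sqrt d)$, so Lemma C.1 costs $\widetilde O(\tau)$. A residual vector is kept with probability at most $\min(1,1/\mu)$. As in that lemma, only $O(\ell n/\mu)$ candidates need their norms computed.

Up to scaling, $\zeta_c=\sum_p\alpha_{cp}g_pv_p$ with $g\sim\mathcal N(0,K_{[i,D]})$. We need $g$ only on $J$ and the kept indices. After one factorization (F4) on that set, each $\zeta_c$ costs $\widetilde O(d^2)$, for a total of $\widetilde O(d^{5/2})$. Lemma B.2 covers the computation of $Q_j$ and $U_j$. ∎

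### D.3 Recursive Gaussian features

Fix projections satisfying (8). For $i=D,\dots,2$ let
$$W_i=r^{-1/2}(A_i\bullet W_{i+1})S_i,$$
where the $S_i$ are independent standard Gaussian matrices with $r$ columns. By Lemmas B.1 and B.2, drawing the $S_i$ and computing the $W_i$ costs $\widetilde O(\tau)$. Conditionally on the previous draws,
$$B_i=\frac1r\sum_{c=1}^rg_cg_c^\top,\qquad g_c\ \text{i.i.d. }\mathcal N(0,K_i\circ B_{i+1}).\tag{10}$$

**Lemma D.2.** *Fix $2\le i\le D+1$ and a linear map $\Lambda$ that sends positive semidefinite matrices to positive semidefinite matrices of size at most $n$. If $\|\Lambda(K_{[i,D]})\|\le a$ and $\operatorname{tr}\Lambda(K_{[i,D]})\le ta$, then $\|\Lambda(B_i)\|\le2a$ with high probability.*

*Proof.* Let $X_s=\Lambda(K_{[i,s-1]}\circ B_s)$ for $s=D+1,\dots,i$. Then $X_{D+1}=\Lambda(K_{[i,D]})$ and $X_i=\Lambda(B_i)$. By (10), $X_s$ is conditionally a sum of $r$ independent positive semidefinite matrices, with mean $X_{s+1}$.

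The norm of each summand is at most its trace, which is a nonnegative Gaussian quadratic form with mean $\operatorname{tr}X_{s+1}/r$. Apply Lemmas G.2(i) and G.1(ii), with $v=4\operatorname{tr}X_{s+1}/r$, to $X_s$ and to its trace. By the choice of $r$,
$$\|X_s\|\le(1+\epsilon)\|X_{s+1}\|+\epsilon\operatorname{tr}X_{s+1}/t,\qquad\operatorname{tr}X_s\le(1+2\epsilon)\operatorname{tr}X_{s+1}.$$
So $\max(\|X_s\|,\operatorname{tr}X_s/t)$ grows by a factor of at most $1+2\epsilon$ per step, and $(1+2\epsilon)^D\le2$. ∎

### D.4 Proof of Proposition 3.2

Item 3 follows from the construction and Lemma B.2. For item 2, apply Lemma D.2 with $i=j+1$ to the scalar map $B\mapsto\operatorname{tr}(N(L_j\circ B))$. Then sum over $j$, using (3) and $K_{[1,D]}\preceq K^0$.

For item 1, put $\Delta=K_{[1,D]}+\mu I$. We introduce the sketches one at a time. Define
$$M_i=\sum_{j<i}L_j\circ K_{[j+1,i-1]},\qquad H_i=M_i\circ B_i+\sum_{j\ge i}L_j\circ B_{j+1}.$$
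Then $H_{D+1}=K_{[1,D]}$ and $H_2=\widetilde K$. Since $M_{i+1}=M_i\circ K_i+L_i$,
$$H_i-H_{i+1}=M_i\circ B_i-M_i\circ K_i\circ B_{i+1},\qquad M_i\circ K_i\circ B_{i+1}\preceq H_{i+1}.\tag{11}$$

**Bound for one Gaussian vector.** Fix $2\le i\le D$. For $j<i$ and $g\sim\mathcal N(0,K_i\circ B_{i+1})$, consider the Gaussian matrix
$$Y_j=\Omega_{ji}^{1/2}\operatorname{diag}(g)L_j^{1/2}.$$
Its conditional variances are
$$\mathbf EY_jY_j^\top=\Omega_{ji}^{1/2}(L_j\circ K_i\circ B_{i+1})\Omega_{ji}^{1/2},\qquad\mathbf EY_j^\top Y_j=L_j^{1/2}(\Omega_{ji}\circ K_i\circ B_{i+1})L_j^{1/2}.$$
Both are positivity-preserving linear functions of $B_{i+1}$. Evaluate them at $K_{[i+1,D]}$. The first has norm at most $1$, because $L_j\preceq V_jV_j^\top$. The second has norm at most $t$, by (8). Their common trace is
$$\operatorname{tr}\Omega_{ji}(L_j\circ K_{[i,D]})\le d_\mu(G_{ji})\le d\le t^2 .$$
By Lemma D.2, w.h.p. both variances have norm at most $2t$ for all $j<i$. This event is determined before $S_i$ is drawn. On it, Lemma G.2(ii) gives $\mathbf P(\|Y_j\|^2>u)\le2ne^{-u/(4t)}$.

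By the definition of $Y_j$,
$$L_j\circ gg^\top\preceq\|Y_j\|^2(G_{ji}+\mu I).$$
Take the entrywise product with $K_{[j+1,i-1]}$ and sum over $j$. By (F1) and (6),
$$M_i\circ gg^\top\preceq\Big(\sum_{j<i}\|Y_j\|^2\Big)\Delta .$$
Hence the summands $X_c=\frac1r\Delta^{-1/2}(M_i\circ g_cg_c^\top)\Delta^{-1/2}$ satisfy
$$\mathbf P(\|X_c\|>u)\le2nD\,e^{-ur/(4Dt)}.$$

**Summing the errors.** Apply Lemma G.1(ii) conditionally, with $v=4Dt/r$. Its additive term is $4v\ell^2/\epsilon\le\epsilon$, so (11) gives
$$\pm(H_i-H_{i+1})\preceq\epsilon H_{i+1}+\epsilon\Delta .$$
By downward induction, $H_{i+1}\preceq2\Delta$ and each step contributes at most $3\epsilon\Delta$. Therefore
$$\pm(\widetilde K-K_{[1,D]})\preceq3\epsilon D\Delta=\Delta/8.$$
Adding the pruning error of Lemma B.1 proves item 1. ∎

## Appendix E. Excess risk of the estimator

We prove Theorems 4.4 and 4.5 together. Let $\mu=\lambda n\ge64\ell$. In Theorem 4.4, $d=\mu=\sqrt n$.

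**Bounds on the sample.** Let $\hat C$ be the empirical covariance. With high probability,
$$\hat C+\lambda I\succeq\tfrac12(C+\lambda I).\tag{12}$$
This is immediate if $\lambda>\|C\|$, and otherwise follows from Lemma G.3 with $\delta=e^{-\ell}$. Consequently $d_\mu(K)\le2\operatorname{tr}\hat C(C+\lambda I)^{-1}$. This trace has mean $d_{\rm eff}(\lambda)$ and is a sum of independent terms in $[0,1/\mu]$. Lemma G.1(i) therefore gives $d_\mu(K)\le4d$ w.h.p.

We also use uniform subsampling twice. Let $\mathcal I$ contain each index independently with probability $\theta=24\ell/\mu$. For fixed vectors with $\|z_p\|^2\le2$, Lemma G.1(i) gives w.h.p.
$$\tfrac12\Big(\sum_pz_pz_p^\top+\mu I\Big)\preceq\frac1\theta\sum_{p\in\mathcal I}z_pz_p^\top+\mu I\preceq\tfrac32\Big(\sum_pz_pz_p^\top+\mu I\Big),\tag{13}$$
together with $|\mathcal I|=O(\ell n/\mu)$.

**Step 1: sketch.** For Theorem 4.5, let $K'$ be the matrix of the approximating kernel in (1). Then $\|K-K'\|\le n^{-2}$, and Weyl's inequality gives $d_\mu(K')\le5d$. Absorb each weight $w_l$ into the first factor of its product. By (F2), Proposition 3.2 applies to each product with parameters $\mu/m$ and $5md$. Let $\widetilde K$ be the sum of the sketches. Then w.h.p.
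$$\pm(\widetilde K-K')\preceq\tfrac14(K'+\mu I),\qquad\widetilde K_{pp}\le2,\qquad d_\mu(\widetilde K)\le14d.\tag{14}$$
The last two bounds use item 2 with $N=e_pe_p^\top$ and $N=(K'+\mu I)^{-1}$, the latter through
$$d_\mu(\widetilde K)\le\tfrac43\operatorname{tr}\widetilde K(K'+\mu I)^{-1}\le\tfrac83d_\mu(K').$$

For Theorem 4.4, let $K'$ be the convex combination of Gaussian kernel matrices from Appendix F, so that again $\|K-K'\|\le n^{-2}$. Apply Proposition 3.1 to each matrix and take the same convex combination. Then (14) holds because $\widetilde K_{pp}\le1$ and $d_\mu(\widetilde K)\le n/\mu$.

**Step 2: denoise.** Apply Lemma C.1 to $\widetilde K$. Let $Z=\widetilde K_{\cdot J}T$, with $T$ obtained from $\widetilde K_{JJ}$ by (F4). The matrix $Z$ is never formed in full. Its rows have squared norm at most $2$, and $\bar K=ZZ^\top$ satisfies $\widetilde K-\mu I\preceq\bar K\preceq\widetilde K$. Hence
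$$\bar K+\mu I\succeq\tfrac12(\widetilde K+\mu I)\succeq\tfrac38(K'+\mu I)\succeq\tfrac14(K+\mu I).\tag{15}$$

Let $\Sigma=Z^\top Z+\mu I$, and let $\hat\Sigma$ be its subsampled version from (13). Starting at zero, iterate
$$w\leftarrow w+\tfrac12\hat\Sigma^{-1}(Z^\top y-\Sigma w).$$
The eigenvalues of $\frac12\hat\Sigma^{-1}\Sigma$ lie in $[\frac13,1]$. So the distance to $w_*=\Sigma^{-1}Z^\top y$ in the $\Sigma$-norm contracts by $\frac23$ per step, and it is initially at most $\|y\|$. After $\lceil3\log n\rceil$ steps, $\hat y=Zw$ satisfies $\|\hat y-Zw_*\|\le\|y\|/n$.

Let $\mathbf f=(f_*(x_p))_p$, so that $\mathbf f^\top(K+\mu I)^{-1}\mathbf f\le\|f_*\|^2_{\mathcal H}$. None of the events above depends on the labels, and $Zw_*=\bar K(\bar K+\mu I)^{-1}y$. Averaging over the label noise, as in [4], and using (14) and (15),
$$\mathbf E\|Zw_*-\mathbf f\|^2\le\mu\,\mathbf f^\top(\bar K+\mu I)^{-1}\mathbf f+\sigma^2d_\mu(\bar K)\le4\mu\|f_*\|_{\mathcal H}^2+14\sigma^2d.$$
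Since $\mathbf E\|y\|^2\le n(\|f_*\|_{\mathcal H}^2+\sigma^2)$, on these events
$$\mathbf E\|\hat y-\mathbf f\|^2\lesssim\mu\|f_*\|_{\mathcal H}^2+\sigma^2d.\tag{16}$$

**Step 3: refit.** Apply Lemma C.1 to $K$, obtaining a projection $P$ in $\mathcal H$ onto the span of $O(d\ell^2)$ kernel functions. Draw a fresh subsample $\mathcal I$ and write $\|g\|_{\mathcal I}^2=\theta^{-1}\sum_{p\in\mathcal I}g_p^2$, identifying functions with their vectors of values. Define
$$\hat f=\operatorname*{arg\,min}_{f\in\operatorname{ran}P}\ \|f-\hat y\|_{\mathcal I}^2+\mu\|f\|_{\mathcal H}^2 .$$
Let $\delta_y=\|\hat y-\mathbf f\|_{\mathcal I}^2$. By Lemma C.1, and by (13) for the vectors $k(x_p,\cdot)$,
$$\|f_*-Pf_*\|_{\mathcal I}^2\le3\mu\|f_*\|_{\mathcal H}^2.$$
Comparing with $Pf_*$, the minimum is at most $2\delta_y+7\mu\|f_*\|^2_{\mathcal H}$. The triangle inequality then gives
$$\|\hat f-f_*\|_{\mathcal I}^2+\mu\|\hat f-f_*\|_{\mathcal H}^2\le6\delta_y+16\mu\|f_*\|_{\mathcal H}^2 .$$
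By (12) and (13), the left side is at least $\frac n4\|\hat f-f_*\|_\rho^2$.

Let $\mathcal E$ be the intersection of all the events used. The subsample is independent of $\hat y$, so $\mathbf E_{\mathcal I}\,\delta_y=\|\hat y-\mathbf f\|^2$. Drop the events of Step 3 from the indicator and apply (16). This gives
$$\mathbf E\big[\mathbf 1_{\mathcal E}\|\hat f-f_*\|_\rho^2\big]\lesssim\lambda\|f_*\|_{\mathcal H}^2+\sigma^2d/n .$$

**Cost.** Steps 2 and 3 use $O(\log n)$ products with $\widetilde K$ and $\ell^{O(1)}nd/\mu$ entries of $\widetilde K$ and $K$. All remaining matrices have at most $O(d\ell^2)$ columns and $\ell^{O(1)}n/\mu$ rows, so their products and factorizations cost $\ell^{O(1)}\tau$. The total is $\widetilde O(\tau)$ with Proposition 3.2, and $D\tau\ell^{O(1)}$ with Proposition 3.1. In the latter case $\tau=2n^{1+\gamma/2}$. ∎

## Appendix F. Factorization of radial kernels

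**Gaussian kernel.** For $L\ge1$ and $h=L^{-1/2}$, define $\bar a(s)\in\ell^2(\mathbb Z)$ by
$$\bar a(s)_j=\big(h\sqrt{2/\pi}\big)^{1/2}e^{-(s-jh)^2}.$$
Poisson summation gives, uniformly in $s,s'$,
$$\langle\bar a(s),\bar a(s')\rangle=e^{-(s-s')^2/2}\;h\sqrt{2/\pi}\sum_je^{-2(jh-\frac{s+s'}2)^2}=e^{-(s-s')^2/2}\big(1+O(e^{-\pi^2L/2})\big).$$
Keep the at most $2L+1$ entries with $|s-jh|\le\sqrt L$ and normalize. This changes the vector by $O(e^{-L})$. The product over $D\le n$ coordinates has error $O(De^{-L})$, so $L=O(\log n)$ achieves any fixed inverse polynomial accuracy. The indices that occur in the sample are relabelled by sorting.

**Matérn and rational quadratic kernels.** Let $z$ be the distance between the inputs, suitably rescaled. The kernels of order $\nu>0$ are respectively
$$\frac1{\Gamma(\nu)}\int_{\mathbb R}e^{\nu s-e^s}\,e^{-z^2e^{-s}/4}\,ds\qquad\text{and}\qquad\frac1{\Gamma(\nu)}\int_{\mathbb R}e^{\nu s-e^s}\,e^{-z^2e^{s}}\,ds .$$
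We discretize these integrals as in [8]. Suppose a function is analytic in $|\operatorname{Im}s|<a$, tends to zero uniformly at infinity there, and has integral of its modulus at most $M$ on each horizontal line. Then the trapezoidal rule with step $h$ has error at most $2M/(e^{2\pi a/h}-1)$ [29, Theorem 5.1].

For $a=\pi/3$, both integrands are bounded by $\exp(\nu\operatorname{Re}s-\frac12e^{\operatorname{Re}s})$, uniformly in $z$. Take $h^{-1}=O_\nu(\log n)$, truncate to $|s|\le O_\nu(\log n)$, and normalize the weights. We obtain a convex combination of $O_\nu(\log^2n)$ Gaussian kernels with uniform error at most $n^{-3}/2$. Applying the Gaussian construction to each of them gives (1).

## Appendix G. Concentration results

**Lemma G.1.** *Let $X=\sum_{c=1}^NX_c$ be a sum of independent positive semidefinite matrices supported on a fixed space of dimension at most $n$, and let $0<\epsilon\le1$.*

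*(i) If $\|X_c\|\le\kappa$, then with probability at least $1-2ne^{-\ell}$,*
$$\pm(X-\mathbf EX)\preceq\epsilon\,\mathbf EX+(3\kappa\ell/\epsilon)I.$$

*(ii) If $\mathbf P(\|X_c\|>u)\le ae^{-u/v}$ for all $u>0$, and $N,a\le(n\ell)^{O(1)}$, then with high probability*
$$\pm(X-\mathbf EX)\preceq\epsilon\,\mathbf EX+(4v\ell^2/\epsilon)I.$$

*Proof.* Consider independent centered symmetric summands of norm at most $\kappa_0$, whose total variance has norm at most $v_0$. The matrix Bernstein inequality [30, Theorem 1.4] bounds the probability that their sum has norm above $\epsilon$ by $2n\exp\big(-\frac{\epsilon^2/2}{v_0+\kappa_0\epsilon/3}\big)$.

For (i), conjugate by $(\mathbf EX+\nu I)^{-1/2}$ with $\nu=3\kappa\ell/\epsilon^2$. One may then take $\kappa_0=v_0=\kappa/\nu$, and the claim follows.

For (ii), replace $X_c$ by zero when its norm exceeds $v\ell$. This changes the sum with probability at most $Nae^{-\ell}$. It decreases the mean by a matrix of norm at most $Nav(\ell+1)e^{-\ell}\le v$. Now apply (i) with $\kappa=v\ell$. ∎

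**Lemma G.2.** *(i) A nonnegative quadratic form $q$ of a centered Gaussian vector, with $\mathbf Eq>0$, satisfies $\mathbf P(q>u)\le\sqrt2\,e^{-u/(4\mathbf Eq)}$.*

*(ii) A centered Gaussian $n\times n$ matrix $Y$ with $\|\mathbf EYY^\top\|,\|\mathbf EY^\top Y\|\le v$ satisfies $\mathbf P(\|Y\|^2>u)\le2ne^{-u/(2v)}$.*

*Proof.* The ratio $q/\mathbf Eq$ is a convex combination of squared standard Gaussians. Jensen's inequality gives $\mathbf E\,e^{q/(4\mathbf Eq)}\le\sqrt2$, which implies (i). Part (ii) is [30, Theorem 1.5]. ∎

The last result is a standard covariance bound, which we quote in the form of [19, Lemma J.3]; see also [26].

**Lemma G.3.** *Under Assumption 4.1, let $0<\lambda\le\|C\|$, $\delta\in(0,1)$ and $u=\log(8/(\delta\lambda))$. With probability at least $1-\delta$,*
$$\big\|(C+\lambda I)^{-1/2}(\hat C-C)(C+\lambda I)^{-1/2}\big\|\le\frac{4u}{3n\lambda}+\sqrt{\frac{2u}{n\lambda}} .$$
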